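\documentclass[aps,pre,groupedaddress]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BER}{\mathrm{BER}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Optimal spreading codes for blind watermarking of Ising images at low embedding rate}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kawamura, Hayashi, Uezu and Okada studied the blind decoding of $K$ bits that are spread by random $\pm1$ codes over a binary image of $N$ pixels and attacked by white Gaussian noise of variance $\sigma^2$. We ask how much can be gained in their model, as $N\to\infty$, if both the $\pm1$ codes and the decoder are chosen freely.

At every embedding rate $\beta=K/N$, the bit error rate is at least $Q(\sqrt{J_*/\beta})$. Here $Q$ is the Gaussian tail, and $J_*$ is the largest Fisher information per pixel of a $\pm1$ pattern added to the noisy image. The bound is asymptotically attained as $\beta\to0$. For the infinite range prior, random codes attain it up to a factor $1+O(e^{-c/\beta})$. For the 2D Ising prior, they miss it by a factor exponential in $1/\beta$. We construct multiscale codes that attain it up to a factor $1+O(\sqrt\beta)$ at every noncritical coupling, and attain its exponent at the critical one. For sufficiently weak or sufficiently strong coupling, no code can remove the $\sqrt\beta$ correction.

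For both priors and all couplings, recovery of all the bits with the best code has a sharp threshold at $K=J_*N/(2\log N)$. The constant $J_*$ is always strictly below its informed value $\sigma^{-2}$, so no choice of $\pm1$ codes makes up for not knowing the image.
\end{abstract}

\maketitle

\section{Introduction}

In spread spectrum watermarking, each message bit multiplies a spreading code, and the sum of the products is added to an image \cite{Cox1997}. A decoder that knows the image faces the demodulation problem of code division multiple access (CDMA) \cite{Verdu1998,Tanaka2002}. A blind decoder must also cope with the image. Kawamura, Hayashi, Uezu and Okada \cite{KHUO} treated the blind problem for binary images as a joint Bayes estimation of the messages and the image. With independent random chips, they derived saddle point equations for the infinite range prior by the replica method, and they simulated the 2D Ising prior. They observed that the blind decoder comes close to the informed one when the embedding rate and the noise are small.

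Bayes decoding cannot be improved for a given code, so the remaining freedom in this model lies in the codes. This freedom matters more than in CDMA. White noise looks the same in all directions, whereas a smooth image disturbs some patterns more than others.

Three lines of earlier work bear on the question. First, replica formulas have been proved for independent random codes and memoryless channels \cite{ReevesPfister,Barbier2019}. They do not optimize the codes. Second, Gkizeli, Pados and Medley \cite{Gkizeli2007} designed codes from the bottom eigenvectors of the autocorrelation matrix of the image. Wei {\it et al.}\ \cite{Wei2008} showed that this design is optimal among orthogonal codes for the sum of the signal-to-interference ratios, and treated the sum capacity for Gaussian images. These criteria use only second moments and do not give the optimal error rate for a binary image. Third, for a single weak signal in non-Gaussian noise, it is classical that one should correlate the signal with the score of the noise, and that the Fisher information governs the result \cite{Martinez1984,Kassam1988}. We start from this last idea. The difficulty is that here the number of signals is proportional to $N$. They cannot all use the best pattern, and together they are as strong as the image.

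In this paper we determine the optimal bit error rate over all $\pm1$ codes and all decoders as the embedding rate $\beta$ tends to zero after $N\to\infty$. Except at the critical point of the 2D Ising prior, where we obtain the exponent, the answer is exact including the prefactor. For weak and for strong Ising coupling we also find the order of the first correction, which is $\sqrt\beta$. It has a geometric origin. Good codes are then checkerboards interrupted by domain walls, and walls of density $\rho$ can carry only $O(\rho^{2/3})$ bits per pixel.

We also find the largest number of bits that can be recovered without any error. Thresholds of this kind are known for Gaussian random matrices in white noise; see \cite{Papailiopoulos2026} and its references. Our converse holds for every $\pm1$ code and for dependent, non-Gaussian interference.

Section~\ref{sec:model} sets up the model and defines the constant $J_*$. Section~\ref{sec:eval} states the results, proves the lower bound and constructs the codes. Section~\ref{sec:sharp} proves the two finer converses, and Section~\ref{sec:conc} concludes. The estimates on the image models are in the appendices.

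\section{Watermarking model with arbitrary spreading codes}\label{sec:model}

\subsection{Informed case}

The pixels form the square $V=\{1,\dots,n\}^2$, and $N=n^2$. The messages $s\in\{\pm1\}^K$ are uniform, the image is $f\in\{\pm1\}^V$, and $z$ is a standard Gaussian vector. These three are independent. A {\it code} is any family $\xi_1,\dots,\xi_K\in\{\pm1\}^V$. It may be random, but it is independent of $(s,f,z)$ and known to the decoder. The received image is
\begin{equation}
 r=u+\sum_{i=1}^K s_id_i,\qquad u=f+\sigma z,\qquad d_i=\frac{\xi_i}{\sqrt K}.
\end{equation}
The noise level $\sigma>0$ and the prior of $f$ are known to the code designer and to the decoder. The code of \cite{KHUO}, whose chips $\xi_i(x)$ are independent and uniform, will be called the {\it i.i.d.\ code}. The bit error rate of an estimate $\widehat s$ is $\BER=K^{-1}\sum_i\PP(\widehat s_i\ne s_i)$.

Let $Q$ be the upper tail of the standard Gaussian law. An informed decoder subtracts $f$. If $K/N\to\beta<1$, Paley's Hadamard matrices supply codes that are orthogonal on a set of $N-o(N)$ pixels, and they give
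\begin{equation}
 \BER\to Q\big(\sqrt{\sigma^{-2}/\beta}\big).\label{eq:informed}
\end{equation}
To compare such expressions we use the standard bounds on the Mills ratio, in the form
\begin{equation}
 \frac12\le-\frac{d}{dt}\log Q(\sqrt t)\le\frac12+\frac1{2t}.\label{eq:mills}
\end{equation}

Logarithms are natural. Positive constants $c,C$ depend only on the prior and on $\sigma$. ``With high probability'' (whp) means with probability tending to one as $N\to\infty$. Error terms that refer to this limit may depend on all parameters that are held fixed.

\subsection{Image models}

The two priors of \cite{KHUO} are the infinite range model and the 2D Ising model,
\begin{equation}
 P(f)\propto\exp\Big[\frac{\alpha}{N}\sum_{x<y}f_xf_y\Big]
 \qquad\text{and}\qquad
 P(f)\propto\exp\Big[\alpha\sum_{\langle x,y\rangle}f_xf_y\Big],
\end{equation}
with $0<\alpha<\infty$. The Ising model may have free, periodic or any fixed boundary condition. To each prior we attach a stationary law $\mu^+$ on $\{\pm1\}^{\Z^2}$ with mean $m_*$. We write $\mu^-$ for its image under $f\mapsto-f$, and $\Lambda_R=\{-R,\dots,R\}^2$.

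For the Ising model, $\mu^+$ is the plus state and $\alpha_c$ is the critical coupling. We use the following known facts.
\begin{itemize}
\item[(F1)] The FKG inequality holds in arbitrary external fields. One has $m_*>0$ for $\alpha>\alpha_c$, and $\mu^+=\mu^-$ otherwise \cite{FV}.
\item[(F2)] Every Gibbs state is a mixture of $\mu^+$ and $\mu^-$ \cite{Aizenman1980,Higuchi1981}.
\item[(F3)] Let $\mu^+_B$ be the Gibbs measure in $B$ with plus boundary condition. Then $\eta(R)=\mu^+_{\Lambda_R}(f_0)-m_*$ decreases to zero. It does so exponentially fast if $\alpha<\alpha_c$ \cite{DCT} or $\alpha>\alpha_c$ \cite{BLP,CV}.
\end{itemize}

For the infinite range model, $m_*$ is the largest root of $m=\tanh\alpha m$, and $\mu^+$ is the product law with this mean. We regard it as an Ising model with zero coupling in a uniform field, so that $\eta\equiv0$. Given the Hubbard--Stratonovich variable $\tau$, the pixels are independent with mean $\tanh\tau$, and $|\tanh\tau|\to m_*$ in probability \cite{FV}.

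We call the prior {\it noncritical} unless it is the 2D Ising model with $\alpha=\alpha_c$. Expectation for $f\sim\mu^+$ and $u=f+\sigma z$ on $\Z^2$ is denoted by $\E^+$. The next two lemmas are proved in Appendix~\ref{app:image}.

\begin{lemma}\label{lem:lln}
Fix $R$ and $M$. For each $x$ with $x+\Lambda_R\subset V$, let $g_x$ be an even function of $f_{x+\Lambda_R}$ with $|g_x|\le M$. Then $N^{-1}\sum_x(g_x-\E^+g_x)\to0$ in $L^2$, uniformly in the choice of the $g_x$. The same holds for even functions of $u_{x+\Lambda_R}$ bounded by $M(1+|u_{x+\Lambda_R}|^2)$.
\end{lemma}

\subsection{Blind case}

For a blind decoder the noise is $u$. The restored image, the score of $u$, and the covariance of the restoration error are
\begin{equation}
 m_x=\E^+[f_x\mid u],\qquad \psi_x=\frac{u_x-m_x}{\sigma^2},\qquad
 \Gamma(x)=\E^+[(f_0-m_0)(f_x-m_x)].
\end{equation}
The decomposition $z/\sigma=\psi-(f-m)/\sigma^2$ is orthogonal. Hence the Fisher information kernel is
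\begin{equation}
 J(x)=\E^+[\psi_0\psi_x]=\sigma^{-2}\mathbf 1_{x=0}-\sigma^{-4}\Gamma(x).
\end{equation}
We also write $J$ and $\Gamma$ for the matrices $J(x-y)$ and $\Gamma(x-y)$. Let $G(x)$ be the covariance of $f_0$ and $f_x$ under $\mu^+$. For a finite set $B$, let $\Gamma^B_{xy}=\E^+\Cov(f_x,f_y\mid u,f_{B^c})$. Finally, the decoder will use the local score
\begin{equation}
 \phi_x(u)=\frac{u_x-\widetilde m_x(u)}{\sigma^2},
\end{equation}
where $\widetilde m_x$ is the mean of $f_x$ given $u_{x+\Lambda_R}$ under the prior $(\mu^++\mu^-)/2$, and $R\ge1$.

\begin{lemma}\label{lem:cov}
(a) One has $0\le\Gamma(x)\le G(x)$ and $\sum_x\Gamma(x)\le\sigma^2$. For a noncritical prior, $G$ decays exponentially.

(b) One has $0\le\Gamma^B_{xy}\le\Gamma(x-y)$. Along growing squares, $|B|^{-1}\sum_{x,y\in B}\Gamma^B_{xy}\to\sum_x\Gamma(x)$.

(c) The function $\phi_x$ is odd, and its first and second partial derivatives are bounded by $C$. Moreover, $\E^+(\phi_x-\psi_x)^2\le C(\eta(R)+R^{-2})$.
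\end{lemma}

Define
\begin{equation}
 J_{*,L}=\frac1{L^2}\max_{\zeta\in\{\pm1\}^{L\times L}}\zeta^\top J\zeta,\qquad
 \varepsilon(L)=\sigma^{-4}\sum_x\Gamma(x)\min\{1,|x|_1/L\}.
\end{equation}
By Lemma~\ref{lem:cov}(a), $\varepsilon(L)\to0$. It is at most $C/L$ for a noncritical prior, and it is zero for the infinite range model. For a square $B$ of side $L$,
\begin{equation}
 \sum_{x\in B,\,y\notin B}|J(x-y)|\le L^2\varepsilon(L).\label{eq:cut}
\end{equation}
Cutting a large square into squares of side $L$ shows that all limit points of $(J_{*,n})$ lie within $\varepsilon(L)$ of $J_{*,L}$. Thus we may define
\begin{equation}
 J_*=\lim_{L\to\infty}J_{*,L},\qquad J_0=J(0),\qquad\text{and}\qquad |J_*-J_{*,L}|\le\varepsilon(L).\label{eq:Jstar}
\end{equation}
In physical terms, a maximizer $\zeta$ is a ground state of the antiferromagnet with couplings $\Gamma$.

These constants satisfy
\begin{equation}
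 0<J_0=J_*<\sigma^{-2}\quad\text{(infinite range)},\qquad
 0<J_0<J_*<\sigma^{-2}\quad\text{(2D Ising)}.\label{eq:strict}
\end{equation}
For the infinite range model this is immediate, because $\Gamma$ is supported at the origin and $\Gamma(0)=1-\E^+\tanh^2(\alpha m_*+u_0/\sigma^2)$. For the Ising model, let $B$ be the even sublattice of the square. Conditioning on $f_{B^c}$ gives $\zeta^\top\Gamma\zeta\ge|B|\,\Gamma^{\{0\}}_{00}$, so $J_*<\sigma^{-2}$. Next, cover the square by horizontal dominoes carrying $\pm(1,-1)$ with independent signs. This gives $J_*\ge J_0+\sigma^{-4}\Gamma(e_1)$, where $e_1=(1,0)$, and $\Gamma(e_1)>0$ by Eq.~(\ref{eq:nn}) below.

\section{Theoretical evaluation}\label{sec:eval}

\subsection{Bit error rate}

Put $B_*(\beta)=Q(\sqrt{J_*/\beta})$. In all four theorems, $\alpha$ and $\sigma$ are fixed.

\begin{theorem}\label{thm:lower}
For either prior, let $K/N\to\beta\in(0,\infty)$. Every sequence of codes and blind decoders has $\liminf\BER\ge B_*(\beta)$. With the i.i.d.\ code, $\liminf\BER\ge Q(\sqrt{J_0/\beta})$.
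\end{theorem}

\begin{theorem}\label{thm:upper}
For each small $\beta>0$ and $K/N\to\beta$, there are random codes and blind decoders such that, as $\beta\to0$,
\begin{equation}
 \frac{\limsup_{N\to\infty}\BER}{B_*(\beta)}=
 \begin{cases}
  1+O(e^{-c/\beta})&\text{infinite range model, with the i.i.d.\ code},\\
  1+O(\sqrt\beta)&\text{2D Ising model, }\alpha\ne\alpha_c,\\
  e^{o(1/\beta)}&\text{2D Ising model, }\alpha=\alpha_c.
 \end{cases}
\end{equation}
The decoders use $O(NK)$ operations, with a constant that depends on $\beta$.
\end{theorem}

By Eqs.~(\ref{eq:mills}) and (\ref{eq:strict}), the i.i.d.\ code loses a factor of at least $e^{(J_*-J_0)/2\beta}$ against $B_*$ for the Ising prior. For both priors, every blind scheme loses a factor of at least $e^{(\sigma^{-2}-J_*)/2\beta}$ against the informed value (\ref{eq:informed}). The small difference seen in \cite{KHUO} at low rates is therefore small only in absolute terms.

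Let $\chi_x=(-1)^{x_1+x_2}$ be the checkerboard, and set
\begin{equation}
 \Delta=2\Gamma(e_1)-\sum_{x:\,\chi_x=1}|x_1|\,\Gamma(x).
\end{equation}

\begin{theorem}\label{thm:second}
Consider the 2D Ising prior. For each $\sigma$, one has $\Delta>0$ for all sufficiently small and all sufficiently large $\alpha$. Whenever $\Delta>0$, one has $J_*=\sum_x\chi_xJ(x)$, and for small $\beta$ every sequence of codes and blind decoders with $K/N\to\beta$ satisfies
\begin{equation}
 \liminf\BER\ge(1+c\sqrt\beta)\,B_*(\beta).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:exact}
For either prior and any $\alpha$, let $K\sim\kappa N/\log N$ with $\kappa>0$. If $\kappa<J_*/2$, there are codes and blind decoders, using $O(NK)$ operations, with $\PP(\widehat s=s)\to1$. If $\kappa>J_*/2$, then $\PP(\widehat s=s)\to0$ for all codes and blind decoders. With the i.i.d.\ code this failure already occurs for $\kappa>J_0/2$.
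\end{theorem}

\subsection{Lower bound for all codes}\label{sec:genie}

As in the single-user bound for CDMA \cite{Verdu1998}, we give the decoder extra information. For a deterministic code, put
\begin{equation}
 \bar J=\frac1{NK}\sum_{i=1}^K\xi_i^\top J\xi_i\le J_*+o(1).
\end{equation}

For the Ising prior, fix $L$ and fill the interior of $V$ with $L\times L$ blocks separated by lines of width one. Let $\tau$ be the image outside these blocks, and count each pixel outside them as a block of its own. For the infinite range prior, let $\tau$ be the Hubbard--Stratonovich variable and let all blocks be single pixels.

Given $\tau$, the density $p$ of $u$ is a product of densities $p_B$ over the blocks. Each $p_B$ is a Gaussian convolved with a law on $\{\pm1\}^B$. Thus $\nabla\log p_B$ grows at most linearly, and the second and third derivatives of $\log p_B$ are bounded, with constants that depend only on $L$ and $\sigma$. The Fisher matrix of $p$ is
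\begin{equation}
 J^\tau=\sigma^{-2}I-\sigma^{-4}\E[\Cov(f\mid u,\tau)\mid\tau].
\end{equation}
Put $J^\tau_i=\xi_i^\top J^\tau\xi_i/N\in[0,\sigma^{-2}]$.

\begin{lemma}\label{lem:genie}
For every $\delta>0$ there is an $L$ such that $K^{-1}\sum_iJ_i^\tau\le\bar J+\delta$ whp, uniformly over codes.
\end{lemma}

\begin{proof}
For the infinite range prior, $J_i^\tau$ is a continuous even function of $\tanh\tau$ that does not depend on the code. It tends to $J_0=\bar J$ in probability.

For the Ising prior, the contribution of a block to $K^{-1}\sum_i\xi_i^\top J^\tau\xi_i$ is a bounded even function of the adjacent spins. By Lemma~\ref{lem:lln}, we may replace the conditional covariance in $J^\tau$ by $\bigoplus_B\Gamma^B$, where $B$ runs over the $L\times L$ blocks. By Lemma~\ref{lem:cov}(b), the matrix $\Gamma-\bigoplus_B\Gamma^B$ on $V$ has nonnegative entries, and their sum is at most $\sigma^4\delta N/2$ if $L$ and then $N$ are large. This sum bounds its quadratic form on $\pm1$ vectors.
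\end{proof}

Let $P_i(\tau)$ be the least probability of error for $s_i$ given $r$, $\tau$ and all other bits. Put $\gamma_i=J_i^\tau N/K$.

\begin{lemma}\label{lem:test}
Suppose $NK^{-3/2}\to0$. Uniformly in $\tau$ and $\xi_i$, one has $P_i\ge\exp[-\gamma_i/2-O(\sqrt{1+\gamma_i})]$. If $N/K$ is bounded, then $P_i=Q(\sqrt{\gamma_i})+o(1)$.
\end{lemma}

\begin{proof}
Let $u\sim p$ and $W=\log p(u)-\log p(u+2d_i)$. Then
\[
 P_i=\tfrac12\E\min\{1,e^{-W}\}=\tfrac12\E\,e^{-W/2-|W|/2}.
\]
The variable $W$ is a sum of independent block terms of size $O(K^{-1/2}(1+|z_B|))$. By Taylor's formula, the term of block $B$ has mean $2\gamma_B$ and variance $4\gamma_B$, up to $O(K^{-3/2})$. Here $\gamma_B$ is the contribution of $B$ to $\gamma_i=d_i^\top J^\tau d_i$. Therefore
\[
 \log\E e^{-tW}=2\gamma_i(t^2-t)+O(NK^{-3/2}),\qquad 0\le t\le1.
\]
Let $\E'$ be the expectation tilted by $e^{-W/2}$. We obtain
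\[
 P_i=\tfrac12e^{-\gamma_i/2+o(1)}\,\E'e^{-|W|/2},\qquad
 \log\E'e^{tW}=2\gamma_it^2+o(1)\quad(|t|\le\tfrac12).
\]
Taking $t=\pm\frac12(1+\gamma_i)^{-1/2}$ gives $\E'|W|=O(\sqrt{1+\gamma_i})$, and Jensen's inequality proves the first claim. If $\gamma_i\to\gamma<\infty$ along a subsequence, then $W$ converges to $\mathcal N(0,4\gamma)$ under the tilted law, and $P_i\to Q(\sqrt\gamma)$. This proves the second.
\end{proof}

The function $t\mapsto Q(\sqrt t)$ is convex, decreasing and uniformly continuous. For $K/N\to\beta$, the two lemmas and Jensen's inequality therefore give, uniformly over codes and decoders,
\begin{equation}
 \BER\ge Q\big(\sqrt{\bar J/\beta}\big)-o(1).\label{eq:lower}
\end{equation}
For a random code the same bound holds with $\E\bar J$. This equals $J_0$ for the i.i.d.\ code, and Theorem~\ref{thm:lower} follows.

\subsection{Multiscale codes}

To approach (\ref{eq:lower}) with $\bar J\approx J_*$, almost every $\xi_i$ must look like an optimal pattern almost everywhere. We make the codes distinguishable by rare sign flips on several length scales.

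The parameters are integers $L,R,k\ge1$ and, for each {\it level} $j=1,\dots,k$, a probability $p_j\in(0,1/2]$ and a divisor $\ell_j$ of $L$ with $2\ell_j^2\le L$. None of them depends on $N$.

Cut $V$ into {\it tiles} of side $L$. The $O(n)$ leftover pixels get independent uniform chips and are ignored by the decoder. Divide the tiles into a left half $V^1$ and a right half $V^2$. In each half, assign level $j<k$ to a fraction $2^{-j}+o(1)$ of the tiles and level $k$ to the rest. Cut each tile of level $j$ into {\it cells} of side $\ell_j$. Let $\zeta$ be a maximizer for $J_{*,L}$, repeated on every tile. For a pixel $x$ in cell $U$ of a tile $T$ of level $j$, set
\begin{equation}
 \xi_i(x)=\zeta_x\,a_{i,T}\,b_{i,U}.
\end{equation}
All the signs $a$ and $b$ are independent. The $a_{i,T}$ are uniform, and $\PP(b_{i,U}=-1)=p_j$.

The correlation $S_{xy}=\E\xi_i(x)\xi_i(y)$ is zero between different tiles. It is $\zeta_x\zeta_y$ within a cell, and $(1-2p_j)^2\zeta_x\zeta_y$ between different cells of one tile. Let $J_S$ be the limit of $N^{-1}\sum_T\sum_{x,y\in T}S_{xy}J(x-y)$. By Eqs.~(\ref{eq:cut}) and (\ref{eq:Jstar}),
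\begin{equation}
 |J_S-J_*|\le\varepsilon(L)+8\sum_{j=1}^k2^{-j}p_j\,\varepsilon(\ell_j).\label{eq:cost}
\end{equation}

\subsection{Rough decoding}

The first stage is multistage interference cancellation \cite{Varanasi1990}, run separately in each half, with fresh tiles at each step.

In a tile of level $j$, pair off cells that have the same value of $\sum_{x\in U}\zeta_x$. There are at least $4\ell_j^2$ cells and at most $\ell_j^2+1$ values, so at least half of the cells are paired. For a pair $\pi=(U,U')$ and an image $g$, put
\[
 \pi(g)=\ell_j^{-2}\Big(\sum_{x\in U}\zeta_xg_x-\sum_{x\in U'}\zeta_xg_x\Big).
\]
The variables $\omega_{i\pi}=\pi(\xi_i)=a_{i,T}(b_{i,U}-b_{i,U'})$ are independent and symmetric, with variance $\nu=8p_j(1-p_j)$. The pairing makes $\E^+\pi(u)=0$. Hence
\begin{equation}
 \E^+\pi(u)^2\le C\ell_j^{-2}\label{eq:pairnoise}
\end{equation}
if the prior is noncritical, since $G$ is then summable. The same bound is trivial for any prior if $\ell_j=1$.

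Start from $\widehat s^{\,0}=0$. For $j=1,\dots,k$, set
\begin{equation}
 \widehat s^{\,j}_i=\sgn\sum_\pi\omega_{i\pi}\,\pi\Big(r-\sum_{l\ne i}\widehat s^{\,j-1}_ld_l\Big),
 \qquad v_j=\frac{|s-\widehat s^{\,j}|^2}{K},\label{eq:rough}
\end{equation}
where $\pi$ runs over the pairs of level $j$ in the given half, and $\sgn\,0=1$. Note that $v_0=1$.

\begin{lemma}\label{lem:rough}
Assume (\ref{eq:pairnoise}), $K\to\infty$ and $\limsup K/N\le\beta$. If $v_{j-1}\le v$ whp, then whp
\[
 v_j\le8\exp\Big[-\frac{c\,2^{-j}p_j}{\beta\,(1+vp_j\ell_j^2)}\Big].
\]
\end{lemma}

\begin{proof}
For large $N$, the number $M$ of pairs is at least $2^{-j}N/(9\ell_j^2)$. Fix a set $\mathcal I$ of $q$ indices, and put
\[
 y_\pi=\pi(u)+K^{-1/2}\sum_{l\notin\mathcal I}(s_l-\widehat s^{\,j-1}_l)\,\omega_{l\pi}.
\]
The $\omega_{l\pi}$ of level $j$ are independent of $(u,s,\widehat s^{\,j-1})$. Given this triple, the $y_\pi$ are independent. Their second moments are at most $\pi(u)^2+v_{j-1}\nu$, and their fourth moments are $O(1+\pi(u)^4)$. By Lemma~\ref{lem:lln} and Chebyshev's inequality, whp
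\begin{equation}
 |y|^2\le CM(\ell_j^{-2}+v\nu),\qquad\max_\pi|y_\pi|\le N^{1/3}.\label{eq:ybound}
\end{equation}

For $i\in\mathcal I$, the sum in (\ref{eq:rough}) multiplied by $s_i$ equals
\[
 (1+o(1))\frac{M\nu}{\sqrt K}+s_i\sum_\pi\omega_{i\pi}y_\pi,
\]
with $o(1)$ in probability, by the law of large numbers. Apart from an event of vanishing probability, an error at $i$ thus forces the second term to be below $-M\nu/(2\sqrt{\beta N})$. Given $y$ and $s$, these $q$ events are independent. On (\ref{eq:ybound}), Bernstein's inequality bounds the probability of each by the exponential in the statement, which we call $\delta$.

The indices are exchangeable, so the fraction $v_j/4$ of errors satisfies $\limsup\E(v_j/4)^q\le\delta^q$. Hence $\limsup\PP(v_j>8\delta)\le2^{-q}$ for every $q$.
\end{proof}

\subsection{Decoding with image restoration}

In the second stage we cancel the other bits, restore the image locally, and correlate the residual with the code. Each half uses the rough estimate from the other half. This is the sample splitting of semiparametric statistics \cite{Schick1986}. It preserves independence at the cost of only $o(N)$ pixels.

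For $h=1,2$, let $\widetilde s^{\,h}$ be the estimate $\widehat s^{\,k}$ computed from the half other than $V^h$. Let $V^h_\circ$ be the union of the tiles $T$ with $T+\Lambda_R\subset V^h$. The final estimate is
\begin{equation}
 \widehat s_i=\sgn Z_i,\qquad
 Z_i=\sum_{h=1}^2\sum_{x\in V^h_\circ}d_i(x)\,\phi_x\Big(r-\sum_{l\ne i}\widetilde s^{\,h}_ld_l\Big).
\end{equation}
Both stages take $O(NK)$ operations, because each full residual is computed only once.

\begin{lemma}\label{lem:final}
There is a constant $C_1$, depending only on the prior and $\sigma$, with the following property. Suppose that $v_k\le v$ whp in both halves, where $v>0$, and that
\begin{equation}
 \vartheta=\varepsilon(L)+8\sum_{j=1}^k2^{-j}p_j\varepsilon(\ell_j)
 +C_1L^2\big(\sqrt{\eta(R)}+R^{-1}\big)+C_1LR^4\sqrt v\label{eq:theta}
\end{equation}
is less than $J_*/7$.

(a) If $K/N\to\beta>0$, then $\limsup\BER\le Q\big(\sqrt{(J_*-7\vartheta)/\beta}\big)+4e^{-1/(\sigma^2\beta)}$.

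(b) If $K\sim\kappa N/\log N$ with $2\kappa<J_*-7\vartheta$, then $\widehat s=s$ whp.
\end{lemma}

\begin{proof}
Write $\lambda=N/K$. On $V^h$, put $e=\sum_l(s_l-\widetilde s^{\,h}_l)d_l$, and let $e^i$ be the same sum without $l=i$. The chips in $V^h$ are independent of $(u,s,\widetilde s^{\,h})$. Given this triple, $e$ is independent across the tiles of $V^h$, with $\E e(x)^2=|s-\widetilde s^{\,h}|^2/K$ and bounded fourth moments. Since $|e-e^i|\le2\sqrt\lambda$, the event
\[
 \mathcal E=\{|e^i|^2\le2vN\text{ for all }i\}
\]
holds whp.

The argument of $\phi_x$ in $Z_i$ is $u+e^i+s_id_i$. Taylor's formula gives
\begin{equation}
 s_iZ_i=X_i+Y_i+X_i'+Y_i'+O(NK^{-3/2}),\label{eq:taylor}
\end{equation}
where, with $x$ running over $V^1_\circ\cup V^2_\circ$,
\[
 X_i=s_i\sum_xd_i(x)\phi_x(u),\qquad Y_i=\sum_{x,y}d_i(x)d_i(y)\,\partial_y\phi_x(u).
\]
The terms $X_i'$ and $Y_i'$ are the changes in these sums when $u$ is replaced by $u+e^i$.

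{\it Residual interference.} By Lemma~\ref{lem:cov}(c), this replacement changes $\phi_x$ and each $\partial_y\phi_x$ by at most $C\sum_{y'\in x+\Lambda_R}|e^i(y')|$. On $\mathcal E$ we therefore have $|Y_i'|\le CR^4\sqrt v\,\lambda$.

The part of $X_i'$ from $V^h$ is a linear combination of the signs $a_{i,T}$ with $T\subset V^h$. Its coefficients, and the restriction of $e^i$ to $V^h$, are independent of these signs. When that restriction has squared norm at most $2vN$, the squares of the coefficients sum to at most $CL^2R^4v\lambda$. For large $C_1$, Hoeffding's inequality yields
\begin{equation}
 \PP\big(\mathcal E,\ |X_i'|+|Y_i'|>\vartheta\lambda\big)\le4e^{-\lambda/\sigma^2}.\label{eq:pert}
\end{equation}

{\it Main terms.} The quantities
\[
 \Var(X_i\mid u)=\frac1K\sum_T\sum_{x,y\in T}S_{xy}\phi_x\phi_y,\qquad
 \E[Y_i\mid u]=\frac1K\sum_T\sum_{x,y\in T}S_{xy}\,\partial_y\phi_x
\]
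do not depend on $i$, and they are sums of even local functions of $u$. Gaussian integration by parts gives $\E^+\partial_y\phi_x=\E^+[\phi_x\psi_y]$. By Lemma~\ref{lem:cov}(c), both this and $\E^+[\phi_x\phi_y]$ are within $C(\sqrt{\eta(R)}+R^{-1})$ of $J(x-y)$. Lemma~\ref{lem:lln} and (\ref{eq:cost}) now show that the following event $\mathcal E'$, which depends only on $u$, holds whp: both quantities are within $\vartheta\lambda$ of $J_*\lambda$, and $\max_x|\phi_x(u)|\le\log N$.

Changing the chips of one tile changes $Y_i$ by $O(1/K)$. By McDiarmid's inequality, $Y_i\ge\E[Y_i\mid u]-\vartheta\lambda/2$ except with probability exponentially small in $N$. Together with (\ref{eq:taylor}) and (\ref{eq:pert}), this gives
\[
 \PP(\mathcal E,\mathcal E',\widehat s_i\ne s_i)
 \le\PP\big(\mathcal E',\,X_i\le-(J_*-3\vartheta)\lambda\big)+4e^{-\lambda/\sigma^2}+O(N^{-2}).
\]
Given $u$ in $\mathcal E'$, the variable $X_i$ is a sum of independent centered tile terms of size $O(K^{-1/2}\log N)$. Also $(J_*-3\vartheta)^2/(J_*+\vartheta)\ge J_*-7\vartheta$. The central limit theorem now gives (a). In case (b), Bernstein's inequality bounds the first term on the right by $\exp[-(J_*-7\vartheta-o(1))\lambda/2]$, and a union bound over $i$ completes the proof.
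\end{proof}

\subsection{Choice of the parameters}

By Eq.~(\ref{eq:mills}) and $J_*<\sigma^{-2}$, the bound in Lemma~\ref{lem:final}(a) is at most $(e^{7\vartheta/\beta}+e^{-c/\beta})B_*(\beta)$ when $\vartheta$ and $\beta$ are small. It remains to make $\vartheta$ small.

{\it Infinite range model.} Take $k=1$, $\ell_1=1$, $p_1=1/2$ and $L=2$. This is the i.i.d.\ code. Lemma~\ref{lem:rough} gives $v=8e^{-c/\beta}$, and $\varepsilon\equiv\eta\equiv0$. With $R=\lceil v^{-1/10}\rceil$ we get $\vartheta=O(v^{1/10})$. This proves the first case of Theorem~\ref{thm:upper}.

{\it Any prior, any coupling.} Take $k=1$ and $\ell_1=1$. Fix $L$ large, $p_1$ small, and then $R$ large. Lemma~\ref{lem:rough} gives $v=8e^{-cp_1/\beta}$, so $\vartheta$ is below any prescribed positive number for all small $\beta$. This proves the third case of Theorem~\ref{thm:upper}. If $K\sim\kappa N/\log N$, then Lemma~\ref{lem:rough} applies with every $\beta>0$. Lemma~\ref{lem:final}(b) then proves the first part of Theorem~\ref{thm:exact}.

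{\it Noncritical Ising model.} For a large constant $A$, take
\begin{equation}
 k=\big\lfloor\tfrac14\log_2\beta^{-1}\big\rfloor,\quad
 p_j=4^jA\beta,\quad \ell_j=4^j\big\lfloor(A\beta)^{-1/2}\big\rfloor,\quad
 L=2\ell_k^2,\quad R=L^3.
\end{equation}
Then $p_k\le A\sqrt\beta\le1/2$ for small $\beta$, and $p_j\ell_j^2\le64^j$. If $v_{j-1}\le64^{1-j}$ whp, Lemma~\ref{lem:rough} gives $v_j\le8\exp(-cA2^j/65)$ whp. We fix $A$ so that this is at most $64^{-j}$ for all $j\ge1$. By induction, we may take $v=8\exp(-c\beta^{-1/4})$.

Since $L$ is of order $\beta^{-2}$, every term in (\ref{eq:theta}) other than the sum is $O(\beta^2)$. The sum is at most $C\sum_j2^{-j}p_j/\ell_j=O(\beta^{3/2})$. Thus $\vartheta/\beta=O(\sqrt\beta)$, and Theorem~\ref{thm:upper} is proved.

\section{Sharpness of the construction}\label{sec:sharp}

\subsection{Domain walls in the 2D Ising model}

We prove Theorem~\ref{thm:second}. The claim on the sign of $\Delta$ is checked in Appendix~\ref{app:delta}, so we assume $\Delta>0$.

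For $\xi\in\{\pm1\}^V$, put $\bar\xi_x=\chi_x\xi_x$. Let $ND(x)$ be the number of $y$ with $y,y+x\in V$ and $\bar\xi_y\ne\bar\xi_{y+x}$. The wall density is $\rho(\xi)=D(e_1)+D(e_2)$, where $e_2=(0,1)$. Following a shortest lattice path gives
\begin{equation}
 D(x)\le|x_1|D(e_1)+|x_2|D(e_2).\label{eq:path}
\end{equation}
Since $\Gamma$ is nonnegative and has the symmetries of the lattice,
\begin{equation}
 \frac{\xi^\top\Gamma\xi-\chi^\top\Gamma\chi}{N}=-2\sum_x\chi_x\Gamma(x)D(x)\ge2\Delta\,\rho(\xi).
\end{equation}
Hence the checkerboard is optimal and $J_*=\sum_x\chi_xJ(x)$. A code with mean wall density $\rho=K^{-1}\sum_i\rho(\xi_i)$ has
\begin{equation}
 \bar J\le J_*-2\sigma^{-4}\Delta\,\rho+o(1).\label{eq:wallcost}
\end{equation}

Next we show that few walls carry little information:
\begin{equation}
 I(s;r)\le C\rho^{2/3}N+o(N).\label{eq:wallinfo}
\end{equation}
Revealing $f$ and multiplying by $\chi$ gives $I(s;r)\le I(s;\bar w+\sigma z)$, where $\bar w=K^{-1/2}\sum_is_i\bar\xi_i$. We split $\mathbb R^V$ into orthogonal subspaces and use the capacity bound for parallel Gaussian channels. A subspace of dimension at most $M$, in which $\bar w$ has mean energy at most $E$, contributes at most $\frac M2\log(1+E/(M\sigma^2))$.

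For $2\le2^j\le\sqrt n$, consider the Haar functions on the dyadic squares of side $2^j$ contained in $V$. There are at most $3N/4^j$ of them, and each has mean zero on its square. By (\ref{eq:path}), the energy of $\bar\xi$ in their span is at most
\[
 \sum_{\text{squares }U}\frac1{2\cdot4^j}\sum_{x,y\in U}(\bar\xi_x-\bar\xi_y)^2
 \le\frac{2N}{4^j}\sum_{|x|_\infty<2^j}D(x)\le8\cdot2^j\rho(\xi)N.
\]
This estimate is the analog of Porod's law for the structure factor of sharp interfaces \cite{Bray1994}. The mean energy of $\bar w$ in any subspace is the average of the energies of the $\bar\xi_i$. The Haar functions therefore contribute at most
\[
 CN\sum_{j\ge1}4^{-j}\log(1+C8^j\rho)\le CN\rho^{2/3},
\]
as one sees by splitting the sum at $8^j\rho=1$. Their orthogonal complement has dimension $o(N)$ and energy at most $N$, so it contributes $o(N)$. This proves (\ref{eq:wallinfo}).

For small $\beta$, it suffices to treat deterministic codes with $\BER\le1/4$. Fano's inequality, applied to each bit, gives $I(s;r)\ge cK$. By (\ref{eq:wallinfo}), $\rho\ge c\beta^{3/2}-o(1)$. Equations (\ref{eq:wallcost}), (\ref{eq:lower}) and (\ref{eq:mills}) then give $\liminf\BER\ge e^{c\sqrt\beta}B_*(\beta)$, as required.

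\subsection{Error-free decoding}

We prove the converse in Theorem~\ref{thm:exact}. Lemma~\ref{lem:test} shows that the expected number of errors is large. For an arbitrary code, however, the errors might all occur on one rare event. We exclude this by showing that the log posterior probability of the true messages concentrates once some bits are revealed.

Fix $J'<2\kappa$. We show that $\PP(\widehat s=s)\to0$ uniformly over deterministic codes with $\bar J\le J'$. This suffices, because $\bar J\le J_*+o(1)$ for every code and $\bar J\to J_0$ in probability for the i.i.d.\ code.

By Lemmas~\ref{lem:genie} and \ref{lem:test} and Jensen's inequality, there are $L$ and $a>0$ such that whp
\[
 \sum_iP_i(\tau)\ge N^a.
\]
We fix such a $\tau$, reveal it, and condition on it throughout.

Reveal each bit independently with probability $t$. Let $\mathcal D_t$ consist of $r$, the revealed indices and the revealed bits. Put
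\[
 F_t=-\log\PP(s\mid\mathcal D_t),\qquad h(t)=\sum_iH(s_i\mid\mathcal D_t).
\]
The function $h$ is nonincreasing. A binary entropy is at least the corresponding Bayes error, so $N^a/2\le h(t)\le N$ on $[0,1/2]$. Differentiating in the revealing probability of each bit gives $-\frac d{dt}\E F_t=h(t)/(1-t)$.

Fix an integer $q>2/a$ and set $\delta=1/(4q)$. Among the $q$ consecutive intervals of length $2\delta$ in $[0,1/2]$, there is one, say $[t-\delta,t+\delta]$, on which $h$ drops by a factor of at most $N^{1/q}$. For this $t$,
\begin{equation}
 h(t-\delta)\le N^{a/2}h(t+\delta),\qquad\E F_t\ge\delta\,h(t+\delta)\ge\delta N^a/2.\label{eq:flat}
\end{equation}
We claim that
\begin{equation}
 \Var F_t=O\big(h(t-\delta)\log N\big).\label{eq:var}
\end{equation}
By (\ref{eq:flat}), this implies $\Var F_t=o((\E F_t)^2)$. Every decoder then satisfies
\[
 \PP(\widehat s=s)\le\PP(F_t\le\E F_t/2)+e^{-\E F_t/2}\to0.
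\]

To prove (\ref{eq:var}), write $w(s)=\sum_is_id_i$ and
\[
 F_t=\log\sum_{s'}\frac{p\big(u+w(s-s')\big)}{p(u)},
\]
where $s'$ runs over the messages that agree with $s$ on the revealed bits. This is a function of independent inputs, namely the blocks $u_B$ and the pairs formed by $s_i$ and its revealing indicator. By the Efron--Stein inequality, its variance is at most the sum of the expected conditional variances due to these inputs.

{\it Bits.} Let $F_t^i$ be the value of $F_t$ when bit $i$ is forced to be revealed. It does not depend on the $i$th pair, and $F_t-F_t^i=-\log\PP(s_i\mid\mathcal D_t)$. Separate the cases in which this probability is above or below $N^{-2}$. This gives
\[
 \E(F_t-F_t^i)^2\le2H(s_i\mid\mathcal D_t)\log N+4N^{-2}\log^2N.
\]
The sum over $i$ is $O(h(t)\log N)$.

{\it Blocks.} The convolution of $\mathcal N(0,\sigma^2I)$ with a law supported in a ball satisfies a Poincar\'e inequality, with a constant that depends only on $\sigma$ and the radius \cite{BGMZ}. The blocks therefore contribute $O(\E|\nabla_uF_t|^2)$. The gradient $\nabla_uF_t$ is the posterior average over $s'$ of $\nabla\log p(u+w(s-s'))-\nabla\log p(u)$. The Hessian of $\log p$ is block diagonal and bounded. Since $s$ and $s'$ are independent and identically distributed given $\mathcal D_t$,
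\[
 \E|\nabla_uF_t|^2=O\big(\E|w(s)-\E[w(s)\mid\mathcal D_t]|^2\big).
\]

We bound this mean square error by that of a linear estimator, a device taken from \cite{EAM}. Generate $\mathcal D_t$ from $\mathcal D_{t-\delta}$ by also revealing an independent set $\mathcal I$, which contains each index with probability $\delta'=\delta/(1-t+\delta)\ge\delta$. The posterior depends only on the union of the two revealed sets. Put
\[
 \bar s=\E[s\mid\mathcal D_{t-\delta}],\qquad
 \check s_i=\bar s_i+\frac{\mathbf 1_{i\in\mathcal I}}{\delta'}(s_i-\bar s_i).
\]
The errors $s_i-\check s_i$ are orthogonal in $L^2$. The variance of a $\pm1$ variable is at most its entropy divided by $\log2$, so
\[
 \E|w(s-\check s)|^2\le\frac N{K\delta}\sum_i\E(s_i-\bar s_i)^2\le\frac{N\,h(t-\delta)}{K\delta\log2}.
\]
Since $N/K=O(\log N)$, this proves (\ref{eq:var}) and Theorem~\ref{thm:exact}.

\section{Conclusion}\label{sec:conc}

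We determined how far the blind watermarking scheme of \cite{KHUO} can be improved at low embedding rate by changing its $\pm1$ codes and its decoder. One constant, $J_*$, governs both the optimal bit error rate and the threshold for error-free decoding. For the infinite range prior, the original random codes are asymptotically optimal. For the 2D Ising prior they are exponentially worse than codes built from a ground state of the restoration error covariance. For both priors an exponential gap to the informed decoder remains.

Several questions are left open. We have not found the optimum at a fixed positive rate, nor the prefactor at $\alpha_c$. Optimality of the checkerboard is proved only when $\Delta>0$. Our decoders are linear in $NK$, but their constants are far too large for practical use. Finally, the results concern the model of \cite{KHUO}, in which the embedding does not depend on the image and the attack is white. Embedders that use the image \cite{ChenWornell} and attackers that adapt to the spectrum of the watermark \cite{SuGirod} lead to different problems.

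\appendix

\section{Proofs of Lemmas~\ref{lem:lln} and \ref{lem:cov}}\label{app:image}

\begin{proof}[Proof of Lemma~\ref{lem:lln}]
Consider the Ising prior, and let $g$ be an even function of $f_{\Lambda_R}$. Every limit point of Gibbs measures in $\Lambda_{R'}$, as $R'\to\infty$ with arbitrary boundary conditions, is a Gibbs state. By (F2), it gives $g$ the mean $\E^+g$. By compactness, $\E[g\mid f_{\Lambda_{R'}^c}]\to\E^+g$ uniformly in the boundary condition. The convergence is also uniform over $|g|\le M$, since these functions lie in a space of finite dimension. Thus two terms $g_x-\E^+g_x$ whose sites are far from each other and from the boundary of $V$ are almost orthogonal. This proves the claim.

For the infinite range prior, condition on $\tau$. The sum then has variance $O(N)$, and the conditional mean of $g_x$ is an even polynomial in $\tanh\tau$ with bounded degree and coefficients.

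For functions of $u$, first condition on $f$. The sum has conditional variance $O(N)$, and the conditional means are bounded even local functions of $f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
We use monotonicity to compare boundary conditions after conditioning, in the spirit of \cite{RvH}. The variable $m^B_x=\E^+[f_x\mid u,f_{B^c}]$ is the magnetization of a ferromagnet in $B$ with additional fields $u_y/\sigma^2$ and boundary condition $f$. Let $m_x^{B,+}(u_B)$ be its value for the plus boundary condition. By FKG, $m_x^{B,+}$ is increasing in $u$ and $m_x^B\le m_x^{B,+}$. Conditioning on $u$ gives $m_x\le m_x^{B,+}$ as well.

Since $\mu_B^+$ dominates $\mu^+$, we have $\E^+m_x^{B,+}\le\mu_B^+(f_x)$. Both $m_x$ and $m_x^B$ have mean $m_*$. Therefore, if $x+\Lambda_R\subset B$,
\begin{equation}
 \E^+|m_x^{B,+}-m_x|\le\eta(R),\qquad\E^+|m_x^{B,+}-m_x^B|\le\eta(R).\label{eq:sandwich}
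\end{equation}
Hence $\Gamma^B_{xy}\to\Gamma(x-y)$ as the distance from $x$ and $y$ to $B^c$ grows.

By FKG, $\Gamma^B_{xy}\ge0$. For $B\subset B'$, FKG also gives
\[
 \Gamma^{B'}_{xy}-\Gamma^B_{xy}=\E^+\Cov(m_x^B,m_y^B\mid u,f_{B'^c})\ge0.
\]
Letting $B'$ grow proves $0\le\Gamma^B_{xy}\le\Gamma(x-y)$. The field $u$ is positively associated, and by (\ref{eq:sandwich}) each $m_x$ is a limit of increasing functions of $u$. Thus $G(x)-\Gamma(x)=\Cov(m_0,m_x)\ge0$.

Estimating $\sum_{x\in B}f_x$ by $\sum_{x\in B}u_x$, as in \cite{EAM}, gives $\sum_{x,y\in B}\Gamma(x-y)\le\sigma^2|B|$. Since $\Gamma\ge0$, it follows that $\sum_x\Gamma(x)\le\sigma^2$. The limit in (b) now follows by dominated convergence. For $x\notin\Lambda_R$,
\[
 G(x)\le\E^+\big|\E^+[f_0\mid f_{\Lambda_R^c}]-m_*\big|\le2\eta(R),
\]
because the variable inside the absolute value is centered and at most $\eta(R)$. With (F3), this completes (a) and (b).

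For (c), oddness follows from the symmetry of $(\mu^++\mu^-)/2$. The derivatives of $\widetilde m_x$ are posterior cumulants of $\pm1$ variables times powers of $\sigma^{-2}$, so they are bounded.

Write $\Lambda=\Lambda_R$. If $m_*=0$, then $\widetilde m_0$ is the best approximation of $m_0$ in $L^2$ by a function of $u_\Lambda$. Comparing it with $m_0^{\Lambda,+}$ and using (\ref{eq:sandwich}) gives the bound. If $m_*>0$, symmetry shows that $\widetilde m_0$ is the best approximation of $m_0$ under $\E^+$ by an odd function of $u_\Lambda$. We compare it with $\theta\,m_0^{\Lambda,+}(\theta u_\Lambda)$, where $\theta=\sgn\sum_{x\in\Lambda}u_x$. Here $G$ is summable, so Chebyshev's inequality shows that $\theta=-1$ has probability at most $CR^{-2}$. The bound again follows from (\ref{eq:sandwich}).
\end{proof}

\section{Positivity of $\Delta$ at weak and strong coupling}\label{app:delta}

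Two spins with coupling $\alpha$ and fields $h,h'$ have covariance $8\sinh(2\alpha)/Z^2$, where the partition function satisfies $Z\le4e^{\alpha+|h|+|h'|}$. Take $B=\{0,e_1\}$ and condition on $u$ and $f_{B^c}$. The field at $x\in B$ is at most $3\alpha+(1+\sigma|z_x|)/\sigma^2$ in absolute value. By Lemma~\ref{lem:cov}(b),
\begin{equation}
 \Gamma(e_1)\ge\Gamma^B_{0e_1}\ge c_\sigma\,e^{-14\alpha}\sinh2\alpha,\label{eq:nn}
\end{equation}
where $c_\sigma>0$ depends only on $\sigma$. The right side is of order $\alpha$ as $\alpha\to0$, and of order $e^{-12\alpha}$ as $\alpha\to\infty$.

Since $\Gamma\le G$, it remains to bound $\Sigma=\sum_{x:\chi_x=1}|x_1|G(x)$. Only sites with $|x|_1\ge2$ contribute.

For small $\alpha$, Fisher's bound by self-avoiding walks \cite{Fisher1967} gives $G(x)\le\sum_{k\ge|x|_1}(4\tanh\alpha)^k$. Hence $\Sigma=O(\alpha^2)$.

For large $\alpha$, use $G(x)\le4\mu^+(f_0=f_x=-1)$. This event requires either one contour around both sites, of length at least $2|x|_1+4\ge8$, or two distinct contours, one around each site. The Peierls estimate therefore gives $G(x)=O(e^{-16\alpha})$, uniformly over $|x|_1\ge2$. The low-temperature expansion also gives $G(x)\le C'e^{-c'\alpha|x|_1}$ for large $\alpha$, with absolute constants $c',C'$; see Sec.~5.7.4 of \cite{FV}. Using the first bound for $|x|_1\le32/c'$ and the second beyond that gives $\Sigma=O(e^{-16\alpha})$.

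In both limits $\Sigma=o(\Gamma(e_1))$, so $\Delta>0$.

\end{document}
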